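# A Short Proof of Reconstruction from Random Traces with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown binary string of length $n$ is sent repeatedly through a channel that inserts and deletes bits at rate $q$ and flips them with a fixed probability $p<1/2$. Kannan and McGregor showed that if $q=O(1/\log^2 n)$, then $O(\log n)$ traces determine almost every string with high probability. We give a one-page proof of this theorem using only the inequalities of Hoeffding and Markov. Each trace finds its closest match to the most recently recovered bits and votes for the bit that follows. The proof also covers the wider range $q\le c(p)/\log n$ due to Viswanathan and Swaminathan. Separately, we simplify Kannan and McGregor's second result, in which $p=0$, $q=O(n^{-1/2-\epsilon})$, all runs are shorter than $n^\epsilon$, and a constant number of traces is used. There, as in their work, the lengths of very long alternating substrings are only estimated.

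## I. INTRODUCTION

Let $t=t_1\dots t_n$ be a binary string of which we see only $m$ independent noisy copies, called traces. In each copy, bits have been inserted and deleted at rate $q$ and flipped with probability $p$. How many traces does it take to recover $t$?

When $q=0$ the answer is given by a majority vote at each position. Insertions and deletions spoil this because we no longer know which bit of a trace should vote on $t_i$, and $t$ has not been encoded to help us find out. Batu, Kannan, Khanna and McGregor [1] overcame the difficulty for deletions alone. The following theorem handles all three kinds of noise.

*Theorem 1.1 (Kannan and McGregor [6]):* With high probability:

1) For fixed $p<1/2$ and $q=O(1/\log^2 n)$, all but an arbitrarily small fraction of strings can be recovered exactly from $O(\log n)$ traces.
2) For $p=0$ and $q=O(n^{-1/2-\epsilon})$, any string whose runs are shorter than $n^\epsilon$ can be recovered from $O(1)$ traces, except that the lengths of alternating sequences longer than $\sqrt n$ are estimated.

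These are Theorems 3.1 and 4.1 of [6]. The exception in the second part is made at the beginning of Section IV of that paper.

Viswanathan and Swaminathan [8] extended the first part to $q$ of order $1/\log n$. For constant error rates, subpolynomially many traces are now known to suffice for random strings [4], [7]. For deletions alone, quasipolynomially many suffice for all strings [2]. These constant-rate bounds are larger than $O(\log n)$ and need much heavier tools.

Our main contribution is a short proof of the first part, in the wider range of [8]. The proof in [6] finds an anchor shared by all the traces, cuts them there, and recurses while accounting for damage at the cut ends. The method of [8] also maintains an alignment as it proceeds. We keep no alignment. For each bit we search each trace afresh, so a mistaken match costs one vote and has no later effect. It is then enough to show that *one* trace votes correctly on *one* bit with probability bounded above $1/2$.

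The ingredients have precedents. Left-to-right majority voting is from [1], and matching substrings by Hamming distance is used in [6]. Closest to our rule is that of Holenstein, Mitzenmacher, Panigrahy and Wieder [5] for the deletion channel, in which a trace may vote if it reproduces the last $O(\log n)$ recovered bits. What we add is the observation that, with the nearest match in place of an exact one, this idea proves the theorem with almost no further work.

For the second part we keep the framework of [6]: promises about the errors, a pointer in each trace, and locating the end of an alternating substring by its proximity across traces. We use three promises in place of six, and a single periodicity test replaces the five cases on run lengths.

**Note:** Sections III and IV are independent of each other, and neither uses any result of [6] or [8].

## II. PROBLEM AND DEFINITIONS

We write $t[i,j]$ for $t_i\dots t_j$. At each position $i$ the channel does the following, with all choices independent of one another and of $t$.

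1) It outputs $k$ random bits with probability $(1-q)q^k$, for $k\ge0$.
2) It flips $t_i$ with probability $p$.
3) It deletes the resulting bit with probability $q$, and otherwise outputs it.

Each bit inserted or deleted in these steps is an *error located at $i$*. Flips are not counted as errors. The traces $r_1,\dots,r_m$ come from independent transmissions of $t$, and $n$ is known. *High probability* means probability tending to $1$ as $n\to\infty$.

We use Hoeffding's inequality [3]: if $X$ is a sum of $l$ independent $\{0,1\}$ variables, then each of the events $X\ge \mathbb EX+\gamma l$ and $X\le \mathbb EX-\gamma l$ has probability at most $e^{-2\gamma^2l}$.

## III. ALMOST ALL STRINGS

Fix $0\le p<1/2$ and define $\gamma>0$ by $p+\gamma=1/2-\gamma$. Suppose that $n\ge4/\gamma$, and take
$$m=l=\lceil 2\gamma^{-2}\ln n\rceil,\qquad q\le\frac{\gamma^3}{10\ln n}.$$
Then $e^{-2\gamma^2l}\le n^{-4}$ and $2q(l+1)\le\gamma/2$.

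*Definition 3.1 (Windows and votes):* A *window* of a trace $r$ is a block of $l$ consecutive places followed by at least one more bit. For $i>l$, the *vote* of $r$ on position $i$ is the bit following the window that is nearest in Hamming distance to
$$w=t[i-l,i-1].$$
For $i\le l$, the vote is the $i$th bit of $r$. Ties go to the leftmost window, and a trace too short to vote says $0$.

Our algorithm is this: **for $i=1,\dots,n$, set $t_i$ to the majority of the $m$ votes.** It computes the votes from the bits it has already recovered. By induction it succeeds whenever all $n$ majorities defined from the true string are correct, so we analyze only those.

Call $r$ *clean at $i$* if it has no error located in $[i-l,i]$. If $r$ is clean at $i>l$, it has a *true window*, which is a copy of $w$ up to flips and is followed by the copy of $t_i$. Let $F_i$ be the event that $r$ is clean at $i$ and some other window is within distance $(1/2-\gamma)l$ of $w$.

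*Lemma 3.1 (False matches are rare):* If $t$ is uniformly random, then $\Pr[F_i]\le2n^{-3}$ for every $i>l$.

*Proof:* Fix the bits of $t$ outside $w$, and fix any choices of the channel that make $r$ clean at $i$. Then
$$r=u\,(w\oplus z)\,v$$
for fixed strings $u,z,v$, and $w$ is still uniform. Let $y$ be the contents of the window displaced by $s\ne0$ from the true one. Its bit $y_k$ equals $w_{k+s}\oplus z_{k+s}$ if $1\le k+s\le l$, and is a constant otherwise.

Hence $w$ can be recovered from $w\oplus y$ one bit at a time, from right to left if $s>0$ and from left to right if $s<0$. So $w\mapsto w\oplus y$ is a bijection of $\{0,1\}^l$, and $w\oplus y$ is uniform. By Hoeffding's inequality, its weight is at most $(1/2-\gamma)l$ with probability at most $n^{-4}$.

There are at most $|r|$ windows. Averaging over what we fixed gives $\Pr[F_i]\le n^{-4}\,\mathbb E|r|$, and $\mathbb E|r|\le n/(1-q)\le2n$. ■

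Call $t$ *good* if $\sum_{i>l}\Pr[F_i\mid t]\le1/n$. This sum has mean at most $2n^{-2}$, so by Markov's inequality all but a $2/n$ fraction of strings are good.

Fix a good $t$ and a position $i$. A trace votes correctly unless one of the following occurs, the last two being relevant only for $i>l$.

1) It is not clean at $i$. This has probability at most $2q(l+1)\le\gamma/2$.
2) The bit $t_i$ is flipped. This has probability $p$.
3) More than $(p+\gamma)l=(1/2-\gamma)l$ bits of $w$ are flipped. This has probability at most $n^{-4}$, by Hoeffding's inequality.
4) The event $F_i$ occurs. This has probability at most $1/n$.

Indeed, if none occurs and $i>l$, then the true window is strictly nearest to $w$ and is followed by $t_i$. If none occurs and $i\le l$, then the $i$th bit of the trace is $t_i$.

Each vote is therefore wrong with probability at most $p+\gamma/2+2/n\le1/2-\gamma$. Since $t$ is fixed, the $m=l$ votes are independent. By Hoeffding's inequality, the probability that at least half of them are wrong is at most $n^{-4}$. A union bound over $i$ completes the proof of our main theorem.

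*Theorem 3.1:* Fix $0\le p<1/2$ and let $\gamma=(1-2p)/4$. Suppose that $n\ge4/\gamma$ and $q\le\gamma^3/(10\ln n)$. For all but a $2/n$ fraction of strings $t\in\{0,1\}^n$, the algorithm recovers $t$ exactly from $\lceil2\gamma^{-2}\ln n\rceil$ traces with probability at least $1-n^{-3}$.

Any $q=O(1/\log^2n)$ meets the hypothesis for large $n$, so this contains the first part of Theorem 1.1. A direct implementation takes expected time $O(n^2\log^2n)$.

## IV. ARBITRARY STRINGS WITHOUT LONG RUNS

Now fix $\epsilon>0$, let $p=0$ and $q=O(n^{-1/2-\epsilon})$, and suppose that every run of equal bits in $t$ is shorter than $n^\epsilon$. If $\epsilon>1/2$, then $r_1=t$ with high probability, so assume $\epsilon\le1/2$. Set
$$R=\lceil n^\epsilon\rceil+2,\qquad L=n^{(1+\epsilon)/2},\qquad K=\lceil2/\epsilon\rceil,\qquad m=2K+1.$$
Throughout, $n$ is large, and constants may depend on $\epsilon$ and on the constant in the bound for $q$.

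*Definition 4.1 (Doubles and stretches):* A string has a *double at $k$* if its $k$th and $(k+1)$th bits are equal. Cutting the string through every double divides it into maximal alternating substrings, which we call *stretches*.

To avoid special cases at the right end, append $(0011)^R$ to every trace. We regard it as an error-free continuation of $t$ and remove it from the final output. In the padded string, runs have length at most $R$, and every stretch longer than $R$ ends at a double at or before position $n+1$.

*Lemma 4.1 (Three promises):* With high probability the errors of all $m$ traces, taken together, satisfy the following.

- (P1) Any two errors are located more than $3R$ apart.
- (P2) Every interval of length $2L$ contains at most $K$ errors.
- (P3) If $t[a,c]$ is a stretch of length $\ell>R$ and an error is located in $[a-R,c]$, then no other error is within $3(R+\ell/\sqrt n)$ of $c$.

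*Proof:* Given $k$ locations, possibly repeated, the probability of $k$ distinct errors at those locations is at most $(2mq)^k$, by a union bound over the trace and type of each error. So (P1) fails with probability $O(nRq^2)=O(n^{-\epsilon})$, and (P2) fails with probability $O(n(Lq)^{K+1})=O(n^{-\epsilon/2})$.

Consider (P3) for one stretch. If $\ell/\sqrt n\le R$, it fails with probability $O(\ell Rq^2)$. Otherwise the second error alone has probability $O(q\ell/\sqrt n)$. The lengths $\ell$ sum to at most $n+1$, so the total is $O(nRq^2+q\sqrt n)=O(n^{-\epsilon})$. ■

Assume from now on that the promises hold. The algorithm works in rounds and keeps a pointer in each trace.

**Invariant:** *For some $s$, the part of each trace from its pointer onward is exactly the channel's output for positions $s,s+1,\dots$ of $t$.*

Initially $s=1$. In each round we number the bits of every trace so that its pointer has index $s$. The algorithm uses only differences of indices, so it need not know $s$.

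If no errors remain, the remaining parts of the traces are identical, and we output this common part and stop. Otherwise let $e\ge s$ be the location of the first remaining error, and call its trace *faulty*. By (P1), all other traces agree with $t$ on $[s,e+3R]$. The faulty trace agrees with $t$ before $e$, and for $e<k<e+3R$ its $k$th bit is $t_{k+\sigma}$, where $\sigma=1$ for a deletion and $\sigma=-1$ for an insertion.

Since $t$ has no run of length $R+1$, the traces first disagree at some index $j\in[e,e+R]$. A majority vote identifies the faulty trace and reveals $t[s,j+R]$. There are two cases.

*Case 1: $t[j,j+R]$ is not alternating.* For each $\tau=\pm1$, test whether the $k$th bit of the faulty trace equals $t_{k+\tau}$ for all $j<k<j+R$. The value $\sigma$ passes. If both values passed, $t[j,j+R]$ would have period two and so be constant or alternating, and it is neither. Thus we learn $\sigma$.

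Output $t[s,j]$, move the faulty pointer to $j+1-\sigma$, and move the others to $j+1$. The invariant now holds with $s=j+1$.

*Case 2: $t[j,j+R]$ is alternating.* Let $c$ be the last position of the stretch containing it. Write
$$\lambda=c-j\ge R,\qquad d(x)=R+\frac{x-j}{\sqrt n},\qquad D=d(c),$$
and note that $D\le\min(2\lambda,L)$. Let $\Delta$ be the number of errors located in $[e,c]$. Since $c-e\le2\lambda$, (P2) gives
$$\Delta\le K\lceil\lambda/L\rceil\le D/10.\tag{1}$$
By (P3), no error except the one at $e$ lies within $3D$ of $c$. As $e<c$, the double of $t$ at $c$ survives in each trace $r_i$, at an index $c_i>j$ with $|c_i-c|\le\Delta$.

The algorithm finds the least $x>j$ such that every trace has a double at an index in $[x,x+d(x)]$. We claim that *$c_i$ is the first double of $r_i$ at or after $x$.*

Call a double of $r_i$ at $k$ *false* if $j<k<c_i$. Its two bits were produced after the error at $e$, at positions of the alternating string $t[j,c]$ that are within $\Delta$ of their indices. So one of the two bits was inserted, or a position between them was deleted. A false double at $k$ thus requires an error in that trace, other than the one at $e$, located in $[k-\Delta,\min(c,k+1+\Delta)]$. The claim follows in three steps.

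1) We have $x\le\min_ic_i$. Indeed, $d(\min_ic_i)\ge D-\Delta\ge2\Delta$, so $\min_ic_i$ meets the condition defining $x$.
2) We have $x\ge c-2D$. Otherwise each of the $m>K$ traces has a false double in $[x,x+D]$. This puts $m$ errors in an interval of length $D+2\Delta+1\le2L$, contrary to (P2).
3) No false double lies at or after $x$, since it would require an error in $[c-3D,c]$ other than the one at $e$.

We now know every $c_i$, and hence also the bit $t_c$. Let $\hat c$ be the median of the $c_i$. Output $t[s,j-1]$ and then the alternating string of length $\hat c-j+1$ that starts with $t_j$, extended by one bit if that is needed to make it end with $t_c$. Move each pointer to $c_i+1$, which restores the invariant with $s=c+1$.

If $\lambda\le L$, then (1) gives $\Delta\le K$. A majority of the $c_i$ then equal $c$, and the output is exact. If $\lambda>L$, the length of the stretch is off by an even number that is at most $\Delta+1=O(\lambda/L)$. Even without the padding this stretch has length at least $\lambda$, and no later round returns to it.

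Every round increases $s$, so the algorithm terminates and we have the following.

*Theorem 4.1:* Fix $\epsilon>0$, let $p=0$ and $q=O(n^{-1/2-\epsilon})$, and suppose that all runs of $t$ are shorter than $n^\epsilon$. With high probability, $2\lceil2/\epsilon\rceil+1$ traces suffice to recover $t$ exactly, apart from the lengths of stretches longer than $L=n^{(1+\epsilon)/2}$. Each such length is found with the correct parity and with relative error $O(1/L)$.

A maximal alternating sequence in the sense of [6] is a stretch with at most one bit removed from each end. Since $L>\sqrt n+2$ for large $n$, Theorem 4.1 contains the second part of Theorem 1.1.

## V. CONCLUSION AND FUTURE WORK

For almost all strings, and for $q$ up to a small multiple of $1/\log n$, reconstruction requires no common alignment of the traces. The recovered prefix locates the next bit in each trace often enough for a majority to be right. The argument stops at this rate because a typical window then begins to contain an error. It would be interesting to know whether choosing the nearest window in edit distance gives an equally short analysis at higher rates.

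## REFERENCES

[1] T. Batu, S. Kannan, S. Khanna, and A. McGregor, *Reconstructing strings from random traces*, Proc. SODA, 2004.

[2] A. Burudgunte, P. Valiant, and H. Wang, *Quasipolynomial trace reconstruction*, arXiv:2607.04073, 2026.

[3] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[4] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, *Subpolynomial trace reconstruction for random strings and arbitrary deletion probability*, Math. Stat. Learn. **2** (2019); arXiv:1801.04783.

[5] T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder, *Trace reconstruction with constant deletion probability and related results*, Proc. SODA, 2008, 389–398.

[6] S. Kannan and A. McGregor, *More on reconstructing strings from random traces: insertions and deletions*, Proc. IEEE ISIT, 2005.

[7] I. Rubinstein, *Average-case to (shifted) worst-case reduction for the trace reconstruction problem*, arXiv:2207.11489, 2022.

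[8] K. Viswanathan and R. Swaminathan, *Improved string reconstruction over insertion-deletion channels*, Proc. SODA, 2008, 399–408.
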